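\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\trace}{trace}

\title{Second Order Stein by Translation:\\
A Short Proof without Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a standard normal vector $z$, Stein's formula gives the mean of
$z^\top f(z)-\dv f(z)$ and the Second Order Stein formula of Bellec and Zhang
gives its variance. The variance involves only first derivatives of $f$. The
usual proof nevertheless differentiates $f$ twice, so it must be carried out for
smooth functions and extended by density. We obtain the formula by translating
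the variable in one Gaussian integral and differentiating with respect to the
translation. Each copy of $f$ is differentiated once, and no smoothing is needed.
For Lipschitz $f$, dominated convergence completes the proof. A cutoff extends
the same computation to all of $W^{1,2}(\gamma_n)$.
\end{abstract}

\section{Introduction}

\subsection{Stein's formula}
Let $z\sim N(0,I_n)$, and for $f:\R^n\to\R^n$ write
\[
\delta f(x)=x^\top f(x)-\dv f(x).
\]
Stein's formula \cite{Ste81} is the identity $\E[\delta f(z)]=0$. The main theorem
of Bellec and Zhang \cite[Theorem 2.1]{BZ18}, on which their analysis of Stein's
Unbiased Risk Estimate rests, is the companion identity
\begin{equation}\label{SOS}
\E\big[(\delta f(z))^2\big]
=\E\big[\|f(z)\|^2+\trace\big((\nabla f(z))^2\big)\big].
\end{equation}
It holds whenever $f$ and its weak gradient are square integrable. This paper
gives a simpler proof of \eqref{SOS} in that generality.

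\subsection{Related work}\label{sec:related}
In Malliavin calculus $\delta$ is the Skorokhod integral \cite{Sko75} and
\eqref{SOS} is known as the Skorokhod isometry. The simplest earlier proof that we
know is the commutation argument of \cite[Proposition 1.3.1]{Nua06}; see also
\cite[Proposition 4.9]{HY09} and \cite[Section 6]{TZ25}. Recent work such as
\cite[Lemma 2.2]{CCLZ26} still refers to \cite{Nua06} for the identity, and the
proof in \cite{BZ18} is the same argument in coordinates. It has four ingredients:
\begin{itemize}
\item[(a)] Gaussian integration by parts, applied twice;
\item[(b)] the relation $\partial_i\delta f=f_i+\delta(\partial_i f)$, which
requires second derivatives of $f$ and their symmetry;
\item[(c)] the density of smooth functions in the Gaussian Sobolev space, proved
by mollification and cutoff;
\item[(d)] a closure argument, showing that $\delta f^{(k)}$ is Cauchy along
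smooth approximations $f^{(k)}$ and that its limit is $x^\top f-\dv f$.
\end{itemize}
Defining the Sobolev space as a completion of smooth functions does not remove
(c), which is then needed to show that Lipschitz functions belong to the space.
Other proofs use chaos expansions or Fock space \cite{NP88,App08}. They rely on
the completeness of the Hermite polynomials and on the description of $\nabla$ and
$\delta$ in that basis.

The tools used below are classical. Our starting point \eqref{shift} is an
instance of the Cameron--Martin formula. In operator language it is the
exponentiated, or Weyl, form of (b), and the weighted translations in it are Wick
products with exponentials (Gjessing's lemma, see \cite{HOUZ96}). For jump
processes, changes of variables along two commuting moves yield the discrete
Bochner identities of \cite{BCDP06}; this is the closest idea that we know.
Working with translations when derivatives are missing is the idea of Nirenberg's
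difference quotient method \cite[Sections 5.8.2 and 6.3]{Eva98}. What we add is
the observation that differentiating \eqref{shift} proves \eqref{SOS} directly for
non-smooth $f$. We have not seen this argument elsewhere.

\subsection{Motivations}
The estimators treated in \cite{BZ18}, such as the Lasso, are Lipschitz but not
twice differentiable. Step (b) does not apply to them, and steps (c) and (d) are
there only to accommodate second derivatives that cancel in the end.

The first order formula suggests how to avoid these derivatives. If $\varphi$ is
the density of $z$, then $\int(f_i\varphi)(x-se_i)\,dx$ does not depend on $s$.
Differentiating at $s=0$ and summing over $i$ gives Stein's formula. A second
moment contains two copies of $f$, so we give each copy its own translation
parameter. The mixed derivative in the two parameters then falls once on each copy.

\subsection{Contributions}
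\begin{itemize}
\item The smooth and Lipschitz cases of \eqref{SOS} are proved together, by one
substitution followed by differentiation under the integral sign. None of
(a)--(d) is used. On smooth functions this computation is about as long as
(a)--(b); the gain is that it applies unchanged to non-smooth functions.
\item The Sobolev case uses the same computation. Of (a)--(d), only the cutoff
remains. Differentiation under the integral sign is now justified by the $L_2$
convergence of difference quotients, whose short proof is in
Appendix~\ref{app}.
\end{itemize}
The proof is in Section~\ref{sec:main}. Sections~\ref{sec:ext} and
\ref{sec:beyond} record two by-products and are not needed for it.

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms,
$e_1,\dots,e_n$ for the canonical basis, and $\partial_i=\partial/\partial x_i$.
The matrix $\nabla f$ has columns $\nabla f_1,\dots,\nabla f_n$. The measure
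$\gamma_n$ has density $\varphi(x)=(2\pi)^{-n/2}e^{-\|x\|^2/2}$. Integrals without
limits are over $\R^n$, and $C_0^\infty$ is the space of smooth functions with
compact support.

\section{Mathematical results}

\subsection{The Second Order Stein formula}\label{sec:main}
Let $W^{1,2}(\gamma_n)$ be the set of $g\in L_2(\gamma_n)$ that have weak
derivatives $\partial_i g\in L_2(\gamma_n)$, $i=1,\dots,n$, meaning that
\begin{equation}\label{weak}
\int g\,\partial_i\eta\,dx=-\int\eta\,\partial_i g\,dx
\qquad\text{for all }\eta\in C_0^\infty .
\end{equation}
This set contains the completion of $C_0^\infty$ used in \cite{BZ18}, because
\eqref{weak} is preserved by limits in $L_2(\gamma_n)$. The reverse inclusion is
the density theorem (c), which we do not need.

\begin{theorem}[{\cite[Theorem 2.1]{BZ18}}]\label{thm}
Let $z\sim N(0,I_n)$ and let $f:\R^n\to\R^n$ satisfy one of the following.
\begin{itemize}
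\item[(i)] $f$ is continuously differentiable and
$\|\nabla f(x)\|_F\le Ce^{C\|x\|}$ for some constant $C$.
\item[(ii)] $f$ is Lipschitz.
\item[(iii)] $f_1,\dots,f_n\in W^{1,2}(\gamma_n)$.
\end{itemize}
Then, with both sides finite,
\begin{equation}\label{main}
\E\big[(z^\top f(z)-\dv f(z))^2\big]
=\E\sum_{i=1}^n f_i(z)^2
+\E\sum_{i=1}^n\sum_{j=1}^n\partial_jf_i(z)\,\partial_if_j(z).
\end{equation}
\end{theorem}

Case (i) is stated in \cite{BZ18} with additional assumptions on second
derivatives, which play no role here. The version for $N(\mu,\sigma^2I_n)$ is
\eqref{main} applied to $x\mapsto\sigma f(\mu+\sigma x)$.

\begin{proof}[Proof of Theorem \ref{thm} (i) and (ii)]
Expanding the squares shows that
$\varphi(x+a)\varphi(x+b)=e^{a^\top b}\varphi(x)\varphi(x+a+b)$.
Hence, for fixed $i,j$, the substitution $x\to x+a+b$ gives
\begin{equation}\label{shift}
\int\frac{(f_i\varphi)(x-a)\,(f_j\varphi)(x-b)}{\varphi(x)}\,dx
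=e^{a^\top b}\int f_i(x+b)\,f_j(x+a)\,\varphi(x)\,dx .
\end{equation}
Take $a=se_i$ and $b=te_j$. Differentiate at $s=0$,
\begin{equation}\label{ds}
-\int\frac{\partial_i(f_i\varphi)(x)\,(f_j\varphi)(x-te_j)}{\varphi(x)}\,dx
=\int f_i(x+te_j)\big\{tI_{\{i=j\}}f_j(x)+\partial_if_j(x)\big\}\varphi(x)\,dx,
\end{equation}
and then at $t=0$,
\begin{equation}\label{dt}
\int\frac{\partial_i(f_i\varphi)\,\partial_j(f_j\varphi)}{\varphi}\,dx
=\int\big\{I_{\{i=j\}}f_if_j+\partial_jf_i\,\partial_if_j\big\}\varphi\,dx .
\end{equation}
Since $\sum_i\partial_i(f_i\varphi)=-\varphi\,\delta f$, the sum of \eqref{dt}
over $i$ and $j$ is \eqref{main}.

Dominated convergence justifies both differentiations. Indeed, as functions of $a$
in the unit ball, $f(x\pm a)$ and
$\varphi(x-a)/\varphi(x)=e^{a^\top x-\|a\|^2/2}$ have suprema and Lipschitz
constants that grow at most exponentially in $\|x\|$. For $|s|,|t|\le1$, the
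integrands and their difference quotients are therefore bounded by
$C'e^{C'\|x\|}\varphi(x)$ for some constant $C'$. The quotients converge for
almost every $x$, because the partial derivatives of a locally Lipschitz function
exist almost everywhere.
\end{proof}

For (iii) we use an elementary property of weak derivatives, checked in
Appendix~\ref{app}: if $g$ and $\partial_ig$ belong to $L_2(dx)$, then
\begin{equation}\label{quotient}
\frac{g(\cdot+te_i)-g}{t}\longrightarrow\partial_ig
\quad\text{in }L_2(dx)\text{ as }t\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm} (iii)]
Suppose first that $f$ has compact support. Then every $f_k$ and $f_k\varphi$ is
in $L_2(dx)$, together with its weak gradient. In each integral differentiated
above, just one of these functions moves with the parameter. Apart from the scalar
factors $e^{a^\top b}$ and $t$, it is integrated against fixed elements of
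$L_2(dx)$. So \eqref{quotient} justifies \eqref{ds} and \eqref{dt}, and
\eqref{main} holds.

In general, fix $\chi\in C_0^\infty$, a nonincreasing function of $\|x\|$ with
$\chi(0)=1$. Then $\chi_R=\chi(\cdot/R)$ increases to $1$ as $R\to\infty$, and
\begin{equation}\label{cutoff}
\delta(\chi_Rf)=\chi_R\,\delta f-f^\top\nabla\chi_R,
\qquad
\nabla(\chi_Rf)=\chi_R\nabla f+(\nabla\chi_R)f^\top .
\end{equation}
The two terms containing $\nabla\chi_R$ are $O(1/R)$ in $L_2(\gamma_n)$. Apply
\eqref{main} to $\chi_Rf$ and let $R\to\infty$. The right-hand side tends to that
for $f$, since $\chi_Rf\to f$ and $\nabla(\chi_Rf)\to\nabla f$ in $L_2(\gamma_n)$.
The square root of the left-hand side is
$\E[(\chi_R\,\delta f)^2(z)]^{1/2}+O(1/R)$, which tends to
$\E[(\delta f(z))^2]^{1/2}$ by monotone convergence. This last quantity is
therefore finite, and \eqref{main} holds for $f$.
\end{proof}

\subsection{An extension}\label{sec:ext}
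The $O(1/R)$ bound in \eqref{cutoff} uses the square integrability of $f$ but not
that of $\nabla f$. The proof thus gives slightly more, once the terms are
arranged as in the classical proof of Korn's inequality.

\begin{proposition}
Suppose that $\E[\|f(z)\|^2]<\infty$ and that $f$ has a locally square integrable
weak gradient, with symmetric part $S$ and antisymmetric part $A$. Then, in
$[0,\infty]$,
\[
\E\big[(\delta f(z))^2\big]+\E\big[\|A(z)\|_F^2\big]
=\E\big[\|f(z)\|^2\big]+\E\big[\|S(z)\|_F^2\big].
\]
\end{proposition}

\begin{proof}
As $\trace((\nabla f)^2)=\|S\|_F^2-\|A\|_F^2$, the identity for $\chi_Rf$ is
\eqref{main}. By \eqref{cutoff} and monotone convergence, the square root of each
of its four terms tends to the corresponding quantity for $f$.
\end{proof}

In particular, if such an $f$ has a symmetric gradient, then condition (iii) is
necessary as well as sufficient for $\delta f(z)$ to be square integrable.

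\subsection{Beyond Gaussian distributions}\label{sec:beyond}
Let $z$ now have density $\varphi=e^{-\psi}$, where $\psi:\R^n\to\R$ is twice
continuously differentiable with Hessian $H$. The factor $e^{a^\top b}$ in
\eqref{shift} moves inside the integral and becomes
\[
\exp\{\psi(x+a+b)-\psi(x+a)-\psi(x+b)+\psi(x)\}.
\]
At $s=0$ this factor equals $1$ and has derivative
$\partial_i\psi(x+te_j)-\partial_i\psi(x)$, which replaces $tI_{\{i=j\}}$ in
\eqref{ds}. At $t=0$ the latter vanishes and has derivative $H_{ij}(x)$. Both
difference quotients converge uniformly on compact sets, so the proof of (iii)
yields
\[
\E\big[(\nabla\psi(z)^\top f(z)-\dv f(z))^2\big]
=\E\big[f(z)^\top H(z)f(z)+\trace\big((\nabla f(z))^2\big)\big]
\]
for every weakly differentiable $f$ such that $\|f\|^2$, $\|\nabla f\|_F^2$ and
$f^\top Hf$ are integrable under $\varphi$. This is the weighted Bochner identity,
given in \cite[Section 2.4]{BZ18} for smooth $f$ with compact support.

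\appendix
\section{Difference quotients of non-smooth functions}\label{app}

\begin{proof}[Proof of \eqref{quotient}]
For $\eta\in C_0^\infty$, the fundamental theorem of calculus for $\eta$, Fubini's
theorem and \eqref{weak} give
\begin{align*}
\int\frac{g(x+te_i)-g(x)}{t}\,\eta(x)\,dx
&=-\int_0^1\!\!\int g(x)\,\partial_i\eta(x-rte_i)\,dx\,dr\\
&=\int_0^1\!\!\int\partial_ig(x+rte_i)\,\eta(x)\,dx\,dr .
\end{align*}
Hence the difference quotient equals $\int_0^1\partial_ig(\cdot+rte_i)\,dr$ almost
everywhere. Its distance to $\partial_ig$ in $L_2(dx)$ is at most
$\sup_{|h|\le|t|}\|\partial_ig(\cdot+he_i)-\partial_ig\|_{L_2(dx)}$, which tends
to $0$ because translation is continuous in $L_2(dx)$.
\end{proof}

\end{document}
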